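# Dynamic Boundary Guarding Against Evasive Targets: Slow Evasion Breaks the Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit-speed vehicle guards a circular perimeter against a Poisson stream of point targets of rate $\lambda$. The targets drift radially inward at speed $v<1$ and may add an evasive velocity of magnitude at most $w<v$. They observe the vehicle, and they are released a positive distance outside the annulus in which they can be captured. Without evasion, the best capture fraction is of order $\lambda^{-1/2}$. We prove that every $w>0$ changes this exponent, and we find the order of the change. For fixed $v$, small fixed $w$ and large $\lambda$, the best guaranteed capture fraction lies between $\lambda^{-1/2-Cw^{2/3}}$ and $\lambda^{-1/2-cw^{2/3}}$, where $c>0$ is absolute and $C$ depends only on $v$. The upper bound holds even for a non-causal vehicle. The lower bound is achieved by a deterministic causal policy against every admissible motion of the targets. We also show that the guaranteed number of captures per unit time grows polynomially in $\lambda$ if $v+w<1$ and stays bounded if $v+w\ge1$. Finally, we show that the worst-case time to capture $n$ evaders of small speed $w$ confined to the unit square is $n^{1/2+\Theta(w^{2/3})}$ for large $n$.

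## I. Introduction

In a dynamic vehicle routing (DVR) problem, demands appear over time and a vehicle must keep revising its route to serve them. Many heavy-load results in the plane rest on one fact: a tour through $n$ points of a bounded region needs length at most of order $\sqrt n$, and typically that much. In boundary guarding, it leads to about $\sqrt\lambda$ captures per unit time when targets arrive at rate $\lambda$.

Targets such as drones, however, can see the vehicle and move out of its way. One might expect slow evasion to cost only a constant factor, as slow drift does. This paper shows that it costs a power of $\lambda$, and determines the order of that power.

### A. Related Work

The square-root law is due to Few [1] for worst-case points and to Beardwood, Halton and Hammersley [2] for random points. Its use in DVR is developed in [3] and surveyed in [4]. Constraints on the vehicle's dynamics can change the exponent [5], [6]. Here the vehicle is limited only in speed. Tours through targets with known constant velocities are studied in [7].

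Boundary guarding as a DVR problem was introduced in [8]. The closest work to ours is that of Bajaj and Bopardikar [9] on radially incoming targets. They give an upper bound of order $\lambda^{-1/2}$ on the capture fraction and a tour-based policy of the same order. They leave open the case in which targets maneuver away from the vehicle.

Successive pursuit of slower evaders has been studied for two evaders [10], for cooperating teams [11], and for translating evaders that choose their speeds [12]. Capture fractions against strategic intruders that arrive one after another are computed in [13]. Maneuvering intruders are examined experimentally in [14]. We know of no earlier result showing that arbitrarily slow, freely maneuvering evaders change the square-root exponent.

Three ideas in the proofs come from elsewhere. Lemma II.2 is a version of the theorem of Dorronsoro [15] and Jones [16] that a Lipschitz path is nearly affine at most scales. The union bound over lattice paths is familiar from greedy lattice animals [17]. The passage from a randomized strategy to a deterministic one follows an idea in [18].

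### B. Contributions

Let $\mathbb F^*(\lambda)$ be the best capture fraction that the vehicle can guarantee in the model of Section II, where $0<w<v<1$. All other parameters are held fixed as $\lambda$ or $n$ grows.

First, we give a target policy that needs no communication and forces $\mathbb F^*=O(\lambda^{-1/2-cw^{2/3}})$, with $c>0$ absolute. Second, for $w/(1-v)$ below an absolute constant, we give a vehicle policy that matches this up to the constant in the exponent. Thus, for fixed $v$ and small $w$,
$$\mathbb F^*(\lambda)=\lambda^{-1/2-\Theta(w^{2/3})}.$$
Third, we prove that $v+w=1$ is the exact threshold between polynomial and bounded capture rates. Fourth, we obtain the same $w^{2/3}$ law for the time needed to clear a square of $n$ slow evaders.

A heuristic explains the power $2/3$. If the vehicle's heading can be predicted to within an angle $\theta$ at some length scale, the targets ahead of it can lower their density by a proportion of order $w/\theta$ at that scale. A path of bounded speed can deviate by $\theta$ at every scale, but only on a set of times that shrinks by a proportion of order $\theta^2$ per scale. The two losses balance at $\theta=w^{1/3}$, and they compound over order $\log\lambda$ scales.

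We do not optimize the constants in the exponents, and we do not prove that $\ln\mathbb F^*/\ln\lambda$ converges.

### C. Organization

Section II sets up the model and collects the tools. Section III gives the target policies and the upper bound. Sections IV and V treat low and high evasion speeds. Section VI treats evaders in a square, and Section VII lists open questions.

## II. Problem Formulation and Preliminaries

### A. Mathematical Modeling and Problem Statement

Fix $0<\rho<D<R$ and $0<w<v<1$. The *perimeter* is the circle $|x|=\rho$, and $\mathcal E=\{x\in\mathbb R^2:\rho\le|x|\le D\}$. Targets are released at independent uniform points of the circle $|x|=R$, at the times of a Poisson process of rate $\lambda$ on $[0,\infty)$. Each obeys
$$\dot x=b(x)+u,\qquad |u|\le w,\tag{1}$$
where $b(x)=-vx/|x|$ for $|x|\ge\rho$. Extend $b$ to a $C^1$ field on the plane with $|b|\le v$, and let $L$ be its Lipschitz constant. A target reaches the perimeter within time $T_{\max}=(R-\rho)/(v-w)$ of its release.

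The vehicle's path $p$ is 1-Lipschitz, with $p(t)=0$ for $t\le0$. A target is *captured* if the vehicle meets it in $\mathcal E$. Otherwise it *escapes* at the perimeter. For convenience, a captured target continues along some trajectory obeying (1); the vehicle may imagine that it uses $u=0$. Counting captures then means counting the distinct trajectories met in $\mathcal E$.

For $w=0$, this is the problem of [9] with earlier notice of each arrival. The gap $R-D$ may be arbitrarily small, but our upper bounds need it to be positive, so that targets can react before they can be captured.

*Vehicle policy:* A causal policy $\mathcal P$ is a Borel map from target trajectories to vehicle paths such that the path up to time $t$ depends only on the trajectories up to time $t$.

*Target policy:* A policy $\mathcal Q$ chooses a sampling period $\delta>0$. At each time $k\delta$, it fixes the targets' motion on $[k\delta,(k+1)\delta]$ as a Borel function of the release data and of the vehicle's path so far.

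Each pair $(\mathcal P,\mathcal Q)$ determines a unique play. These conventions matter little, because our upper bounds hold for all vehicle paths and our lower bounds for all target trajectories.

*Problem Statement:* Let $n_{\rm capt}(t)$ and $n_{\rm esc}(t)$ count the captures and escapes by time $t$. We seek the behavior, for large $\lambda$, of
$$\mathbb F^*(\lambda)=\sup_{\mathcal P}\inf_{\mathcal Q}\mathbb F_{\rm cap},\qquad \mathbb F_{\rm cap}=\limsup_{t\to\infty}\mathbb E\left[\frac{n_{\rm capt}(t)}{n_{\rm capt}(t)+n_{\rm esc}(t)}\right].$$
The denominator lies between the numbers of releases by times $t-T_{\max}$ and $t$. Divided by $\lambda t$, it therefore tends to 1 in $L^1$, and so
$$\mathbb F_{\rm cap}=\limsup_{t\to\infty}\frac{\mathbb E\,n_{\rm capt}(t)}{\lambda t}.\tag{2}$$

We write $B(x,r)$ for a closed disk. The constants $c_1,c_2,c_3,C_4,C_5,N_0,\epsilon_0$ are absolute. From here on, unnumbered constants $c,C>0$ may depend on $v,w,\rho,D,R$, but not on $\lambda$, $n$, $\delta$, time or the vehicle's path.

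### B. Preliminary Results

*1) Transport of densities:* Let $f(t,x)$ be a bounded vector field that is measurable in $t$ and $C^1$ in $x$, with bounded spatial gradient. Its flow consists of diffeomorphisms. By Liouville's formula, a density $\varrho$ carried by the flow satisfies
$$\varrho(t,x(t))=\varrho(s,x(s))\exp\Big(-\int_s^t\operatorname{div}f(s',x(s'))\,ds'\Big)\tag{3}$$
along each trajectory.

*2) Rounded paths:* Fix $\delta\in(0,1]$. Let $P_k$ be the point of $\delta\mathbb Z^2$ nearest to $p(k\delta)$, with ties broken by a fixed rule. The *rounded path* $\bar p$ moves at constant velocity from $P_{k-1}$ to $P_k$ during $[k\delta,(k+1)\delta]$. This piece of $\bar p$ is known at time $k\delta$.

**Lemma II.1 (Rounded paths).** *The path $\bar p$ is 3-Lipschitz, and $|\bar p-p|\le3\delta$. Suppose that to each possible rounded path on $[0,T]$ we attach a Poisson or binomial variable $Z_{\bar p}$ of mean at most $m$. Then*
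$$\mathbb E\max_{\bar p}Z_{\bar p}\le\ln\mathbb E\exp\big(\max_{\bar p}Z_{\bar p}\big)\le2m+4T/\delta.$$

*Proof.* We have $|P_k-p(k\delta)|\le\delta/\sqrt2$. Hence $|P_k-P_{k-1}|<3\delta$, and both points are within $3\delta$ of $p(t)$ for $t\in[k\delta,(k+1)\delta]$. Each step has at most 25 possible values, so there are at most $25^{T/\delta}$ rounded paths on $[0,T]$. Sum the bounds $\mathbb Ee^{Z_{\bar p}}\le e^{(e-1)m}$ and apply Jensen's inequality. ∎

*3) Flat scales of a Lipschitz path:* Let $q:\mathbb R\to\mathbb R^2$ be 4-Lipschitz, and let $0<\theta\le1$. A scale $\tau$ is *flat at $t$* if some vector $V$ satisfies
$$|q(s)-q(s')-V(s-s')|\le\theta\tau\quad\text{for all }s,s'\in[t-8\tau,t].\tag{4}$$

**Lemma II.2 (Many scales are flat).** *Fix $J$ distinct scales of the form $2^{-i}$ with $i\ge4$, and let $F(t)$ count those that are flat at $t$. If $0<g\le10^{-6}\theta^2$, then for every integer $k$,*
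$$\int_k^{k+1}e^{-gF(t)}\,dt\le2e^{-gJ/4}.$$

*Proof.* We may take $k=0$. For a dyadic interval $I$, let $\Delta(I)|I|$ be the largest distance on $I$ between $q$ and its affine interpolant at the endpoints of $I$. Let $d(I)$ be the distance between the means of $\dot q$ on $I$ and on its left half. Orthogonality of the Haar functions gives, for each dyadic $I_0$,
$$\sum_{I\subseteq I_0}d(I)^2|I|\le\int_{I_0}|\dot q|^2\le16|I_0|.$$

Adding the midpoint of $I$ as an interpolation node changes the interpolant by at most $d(I)|I|/2$. Let $\mathcal D_m(I)$ be the set of dyadic subintervals of $I$ of length $2^{-m}|I|$. Then
$$\Delta(I)\le\tfrac12\sum_{m\ge0}2^{-m}\max_{I'\in\mathcal D_m(I)}d(I').$$
With $S=\sum_{m\ge0}2^{-m/2}$, the Cauchy–Schwarz inequality gives
$$\Delta(I)^2|I|\le\frac S4\sum_{m\ge0}2^{-m/2}\sum_{I'\in\mathcal D_m(I)}d(I')^2|I'|.$$
Therefore $\sum_{I\subseteq I_0}\Delta(I)^2|I|\le4S^2|I_0|\le47|I_0|$.

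Call $I$ *bent* if $\Delta(I)>\theta/32$. The bent subintervals of any $I_0$ have total length at most $\Lambda|I_0|$, where $\Lambda=5\cdot10^4/\theta^2$. Let $Y(t)$ count the bent subintervals of $[0,1]$ that contain $t$. Summing over chains of $m$ nested bent intervals gives $\int_0^1\binom{Y}{m}\le\Lambda^m$. Hence
$$\int_0^1e^{2gY}\le\sum_{m\ge0}\big((e^{2g}-1)\Lambda\big)^m\le2.$$

Let $X(t)$ count the given scales $\tau$ for which $t$ lies in the right half of its dyadic interval of length $16\tau$. Each such scale is flat at $t$ unless that interval is bent, so $F\ge X-Y$. For uniform $t$, the variable $X$ is binomial with parameters $J$ and $1/2$. Thus
$$\int_0^1e^{-2gX}=\Big(\frac{1+e^{-2g}}2\Big)^J\le e^{-gJ/2}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

*4) Closing in on a group:*

**Lemma II.3 (Closing in).** *Suppose that $m$ points of speed at most $\epsilon<1$ are within distance $r$ of the vehicle.*

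*(a) The vehicle can meet any chosen one of them within time $r/(1-\epsilon)$.*

*(b) After time $r$, it can be within distance $(1+\epsilon)r/2$ of at least $\zeta m$ of them, where $\zeta=(1-\epsilon)^2/25$.*

*Proof.* For (a), travel repeatedly to the last observed position of the point. Each leg is at most $\epsilon$ times as long as the previous one.

For (b), a maximal separated set gives a cover of $B(p,r)$ by at most $1/\zeta$ disks of radius $(1-\epsilon)r/2$, with centers in $B(p,r)$. Go to the center of the fullest disk and wait there. ∎

## III. A Policy-independent Upper Bound

The targets follow a vector field whose divergence is large near the vehicle and bounded below elsewhere. By (3), the vehicle then finds itself mostly where the targets are sparse.

Write $\langle z\rangle=(|z|^2+\delta^2)^{1/2}$. The *Flee field* is $U_t(z)=wz/\langle z\rangle$. Its divergence is at least $w/\langle z\rangle$.

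The second field also moves each target away from the line on which the vehicle has been traveling. Put
$$\theta=w^{1/3},\qquad q(t)=\bar p(t)-\int_0^tb(\bar p(s))\,ds,\qquad r_j=2^j\delta\quad(j\ge1).$$
The path $q$ is 4-Lipschitz and describes the vehicle's motion relative to the drift. Let $\ell_j=\ell_j(t)$ be the least $\ell>0$ with $|q(t)-q(t-\ell)|=r_j$. Let $\nu_j$ be the left unit normal to $q(t)-q(t-\ell_j)$, and put $h_j=\theta\ell_j$.

Fix a $C^1$ function $\chi$ with values in $[0,1]$ that equals 1 on $[1,2]$, vanishes outside $(1/2,4)$, and has $|\chi'|\le3$. The *Sidestep field* is
$$U_t(z)=\frac w{100}\left[\frac{90z}{\langle z\rangle}+\sum_{j\ge1}\chi\Big(\frac{|z|}{r_j}\Big)\arctan\Big(\frac{\nu_j\cdot z}{h_j}\Big)\nu_j\right].$$
Terms for which $\ell_j$ does not exist are omitted. Since $h_j\ge\theta r_j/4$, the field has the regularity needed for (3).

Finally, fix a $C^1$ cutoff $\omega$ with values in $[0,1]$ that equals 1 for $|x|\le(D+R)/2$ and vanishes for $|x|\ge R$.

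> **Algorithm 1: Flee and Sidestep policies**
> 1. At each time $k\delta$, observe the vehicle and extend $\bar p$.
> 2. At position $x$ and time $t$, apply $u=\omega(x)\,U_t(x-\bar p(t))$, using the chosen field.

**Lemma III.1 (Sidestep field).** *We have $|U_t|\le w$ and*
$$\operatorname{div}U_t(z)\ge\frac w{100}\left[\frac1{\langle z\rangle}+\sum_j\chi\Big(\frac{|z|}{r_j}\Big)\frac{h_j}{h_j^2+(\nu_j\cdot z)^2}\right].\tag{5}$$

*Proof.* At most three indices satisfy $r_j/2<|z|<4r_j$, and none does unless $|z|>\delta$. The first claim follows from $90+3\pi/2<100$.

Differentiating the arctangents gives the sum in (5). Differentiating the factors $\chi$ contributes, in absolute value, at most
$$3\cdot3\cdot\frac\pi2\cdot\frac4{|z|}\le\frac{80}{\langle z\rangle}.$$
The radial term contributes at least $90/\langle z\rangle$. ∎

**Lemma III.2 (Dilution).** *Let $\beta=w/(1+v+w)$ for the Flee field, and let $\beta=c_1w^{2/3}$ with $c_1=10^{-8}$ for the Sidestep field. Fix $\tau_0>0$. For each rounded path there is a function $G\ge0$ with the following properties.*

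*(a) If a trajectory obeys (1) on $[t-\tau_0,t]$ and $|x(t)-\bar p(t)|\le8\delta$, then*
$$\int_{t-\tau_0}^t\operatorname{div}U_s\big(x(s)-\bar p(s)\big)\,ds\ge G(t).$$

*(b) For every integer $k$, $\int_k^{k+1}e^{-G}\le C\delta^\beta$, where $C$ may also depend on $\tau_0$. For the Sidestep field, this holds even with $G/4$ in place of $G$.*

*Proof.* Write $z=x-\bar p$. For the Flee field, Lemma II.1 gives $\langle z(s)\rangle\le15\delta+(1+v+w)(t-s)$. We may therefore take $G=\beta\ln(1+\tau_0/(15\delta))$.

For the Sidestep field, consider the scales $\tau=2^{-i}$, $i\ge4$, that satisfy
$$8\delta\le\theta\tau,\qquad2\tau\le\tau_0,\qquad22L\tau\le\theta.$$
There are $J\ge\log_2(1/\delta)-C$ of them. Suppose that such a $\tau$ is flat at $t$, with vector $V$.

Since $|\dot z|\le5$, we have $|z|\le11\tau$ on $[t-2\tau,t]$. On that interval,
$$|\dot z+\dot q|=|u+b(x)-b(\bar p)|\le w+11L\tau\le3\theta/2.$$
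Together with (4) and $|z(t)|\le\theta\tau$, this gives
$$|z(s)-V(t-s)|\le5\theta\tau\quad\text{for }s\in[t-2\tau,t-\tau].\tag{6}$$
We claim that, for each such $s$, the bracket in (5) at time $s$ and position $z(s)$ is at least $1/(2600\,\theta\tau)$.

If $|V|\le10\theta$, then $\langle z(s)\rangle\le26\theta\tau$, and the first term suffices.

Suppose that $|V|>10\theta$. By (6),
$$40\delta\le|V|\tau/2\le|z(s)|\le5|V|\tau/2.$$
Choose $j\ge1$ with $r_j\le|z(s)|<2r_j$. Then $\chi(|z(s)|/r_j)=1$ and $|V|\tau/4\le r_j\le5|V|\tau/2$. By (4), for $0\le\ell\le3\tau$ the distance $|q(s)-q(s-\ell)|$ is within $|V|\tau/10$ of $|V|\ell$. Hence $\ell_j(s)$ exists and lies in $[\tau/7,3\tau]$.

Taking the component of (4) along $\nu_j$ gives $|\nu_j\cdot V|\le\theta\tau/\ell_j\le7\theta$. Then (6) gives $|\nu_j\cdot z(s)|\le19\theta\tau$. The $j$th term of (5) is thus at least
$$\frac{\theta\tau/7}{(3^2+19^2)\,\theta^2\tau^2}=\frac1{2590\,\theta\tau},$$
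which proves the claim.

Since $w=\theta^3$, each flat scale contributes at least $10^{-6}\theta^2$ to the integral in (a). The intervals $(t-2\tau,t-\tau)$ are disjoint and the integrand is nonnegative, so (a) holds with $G=10^{-6}\theta^2F$. Lemma II.2 with $g=10^{-6}\theta^2/4$ gives (b). ∎

**Theorem III.1 (Upper bound on capture fraction).** *Let $0<w<v<1$ and*
$$\beta=\max\Big\{c_1w^{2/3},\ \frac w{1+v+w}\Big\}.$$
*For all large $\lambda$, there is a target policy under which every vehicle policy, causal or not, satisfies*
$$\mathbb F_{\rm cap}\le C\lambda^{-\frac12-\frac{\beta}{4+2\beta}}.$$

*Proof.* Use Algorithm 1 with the field that gives the larger $\beta$, and with $\delta=\lambda^{-1/(2+\beta)}$. Put $\tau_0=(R-D)/8$, and take $\lambda$ so large that $\delta\le\min\{1,\tau_0\}$.

First fix a deterministic rounded path $\bar p$. Each target's trajectory then depends only on its own release time and place. Regard a target released at time $s$ as having drifted in from radius $R+vs$ at time 0. The targets then start as a planar Poisson process of intensity $\lambda/(2\pi v|x|)$ on $|x|\ge R$, and they are carried by the field $b+\omega U$. A trajectory crosses the circle $|x|=R$ with intensity $\lambda/(2\pi vR)$.

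Call a target *exposed* at time $t$ if
$$\rho\le|x(t)|\le D+2\delta\quad\text{and}\quad|x(t)-\bar p(t)|\le8\delta.$$
Such a target was released at most $T_{\max}$ earlier. Since its speed is below 2, it has had $\omega=1$ throughout $[t-\tau_0,t]$. Moreover,
$$\operatorname{div}(b+\omega U)\ge-C+\omega\operatorname{div}U,\qquad\operatorname{div}U\ge0.$$
By (3) and Lemma III.2(a), the intensity at its position is at most $C\lambda e^{-G(t)}$. The expected number of targets exposed at time $t$ is therefore at most $C\lambda\delta^2e^{-G(t)}$.

For $T\ge1$, let $Z_{\bar p}$ count the targets that are exposed for a total time of at least $\delta$ during $[0,T]$. This is a Poisson variable. By Lemma III.2(b),
$$\mathbb EZ_{\bar p}\le C\lambda\delta\int_0^Te^{-G}\le C\lambda\delta^{1+\beta}T=CT/\delta.$$

Now let the vehicle choose its path in any way. A target captured at time $t$ is exposed throughout $[t-\delta,t]$ for the rounded path that actually occurs. Hence $n_{\rm capt}(T)\le\max_{\bar p}Z_{\bar p}$. Lemma II.1 gives $\mathbb E\,n_{\rm capt}(T)\le CT/\delta$, and (2) gives $\mathbb F_{\rm cap}\le C/(\lambda\delta)$. ∎

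## IV. Low Evasion Speed of Targets

The vehicle answers by following a path that is slightly unpredictable at many scales. Whenever it finds a dense cluster, it works on that cluster recursively.

**Definition IV.1 (Attainable exponent).** An exponent $\alpha>0$ is *attainable at speed $\epsilon$* if there are constants $K,n_0\ge1$ and a deterministic causal routine with the following property. Given any $n$ marked points of speed at most $\epsilon$ within distance $r$ of the vehicle, the routine meets at least $(n/n_0)^\alpha$ of them within time $Kr$, however they move.

If $\alpha$ is attainable, so is every smaller positive exponent.

### A. A Scouting Game

The game has parameters $N,\delta,\kappa,\alpha$. A *scout* starts at $\gamma_0=0$, and $n$ *ghosts* start in $B(0,1)$. In round $k=1,\dots,N$, the scout chooses a point $\gamma_k$, and then each ghost moves by at most $\kappa/N$. All moves are visible.

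Let $\mu_k$ be the empirical probability measure of the ghosts after round $k$. The round is *rich* if
$$\mu_k\big(B(\gamma_k,r)\big)^\alpha\ge12r\quad\text{for some }r\ge\delta.\tag{7}$$
The *length* of the play is $\sum_k|\gamma_k-\gamma_{k-1}|$.

**Lemma IV.1 (Scouting).** *There are absolute constants $c_2,c_3,C_4,N_0>0$ with the following property. For $N\ge N_0$, put*
$$\delta=\frac1{6c_2N},\qquad\kappa=\frac{c_3}{\ln N},\qquad\alpha=\frac12-\frac{C_4}{\ln N}.$$
*For every $n$, the scout has a deterministic Borel strategy that guarantees at least $2c_2N$ rich rounds and length at most $4\sqrt{\ln N}/c_2$.*

*Proof.* All constants in this proof are absolute.

*Step 1: A random scout suffices.* For fixed parameters, the legal moves and the winning condition are semialgebraic, because $\mu_k(B)$ takes finitely many values. Complements and projections of semialgebraic sets are semialgebraic, and every semialgebraic set has a semialgebraic selection over its projection [19, Chs. 2 and 6]. By backward induction, from each initial position one of the two sides has a semialgebraic, hence Borel, winning strategy.

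It is therefore enough to fix an initial position and a Borel strategy of the ghosts, and to beat it with positive probability. Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^2$, and play
$$\gamma_k=\frac1N\sum_{i=1}^k\sqrt{2(k-i)+1}\;\xi_i.$$
Then $\mu_i$ is measurable with respect to $\mathcal F_i=\sigma(\xi_1,\dots,\xi_i)$.

Since $(\sqrt{2j+1}-\sqrt{2j-1})^2\le1/j$, we have $\mathbb E|\gamma_k-\gamma_{k-1}|^2\le2(2+\ln N)/N^2$. For $\ln N\ge2$, the expected length is thus at most $2\sqrt{\ln N}$.

*Step 2: The forecast density is nearly a martingale.* In this step we assume only that $1/N\le\delta\le1$ and $\kappa=c_3/\ln N\le1$. Fix $k\in[N/2,N]$. For $0\le i\le k$, set
$$\hat\gamma_i=\mathbb E[\gamma_k\mid\mathcal F_i],\qquad\sigma_i^2=\delta^2+\frac{(k-i)^2}{N^2},\qquad X_i=\int\varphi_{\sigma_i}(y-\hat\gamma_i)\,\mu_i(dy),$$
where $\varphi_\sigma$ is the centered Gaussian density with covariance $\sigma^2I$. Since $1/4\le\sigma_0^2\le2$, we have $1/100\le X_0\le1$.

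Call $i$ *crowded* if $\mu_i(B(\hat\gamma_i,r))\ge(36r)^2$ for some $r\ge\sigma_i$. Let $S$ be the first crowded index, with $S=k$ if there is none.

Put $\psi_\sigma(z)=\sigma^{-2}(1+|z|/\sigma)^{-3}$. If $i$ is not crowded, summing over dyadic annuli gives, for $H\ge1$,
$$\int\psi_{\sigma_i}(y-\hat\gamma_i)\,\mu_i(dy)\le C,\qquad\int_{|y-\hat\gamma_i|>H\sigma_i}\psi_{\sigma_i}(y-\hat\gamma_i)\,\mu_i(dy)\le\frac CH.\tag{8}$$
We also have
$$\varphi_\sigma(z+h)+\sigma|\nabla\varphi_\sigma(z+h)|\le C\psi_\sigma(z)\quad\text{for }|h|\le\sigma.\tag{9}$$

Let $i<S$ and $j=k-i$. The increment $\hat\gamma_{i+1}-\hat\gamma_i=N^{-1}\sqrt{2j-1}\,\xi_{i+1}$ has covariance $(\sigma_i^2-\sigma_{i+1}^2)I$. Therefore
$$X_i'=\int\varphi_{\sigma_{i+1}}(y-\hat\gamma_{i+1})\,\mu_i(dy)\quad\text{satisfies}\quad\mathbb E[X_i'\mid\mathcal F_i]=X_i.$$

Put $W_i=(1+\sqrt{2/j}\,|\xi_{i+1}|)^3$. Since $\sigma_i\ge j/N$ and $\sigma_i/2\le\sigma_{i+1}\le\sigma_i$, the triangle inequality gives
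$$\psi_{\sigma_{i+1}}(y-\hat\gamma_{i+1})\le4W_i\,\psi_{\sigma_i}(y-\hat\gamma_i).$$
Each ghost moves by at most $\kappa/N\le\sigma_{i+1}$. So (8) and (9) give
$$X_{i+1}\le CW_i,\qquad|X_{i+1}-X_i'|\le\frac{C\kappa W_i}{N\sigma_i}\le\frac{C\kappa W_i}j.$$
Summing over $i<S$ and using $\mathbb E[W_i\mid\mathcal F_i]\le C$, we obtain
$$\mathbb EX_S\ge\frac1{100}-C\kappa(1+\ln N)\ge\frac1{200},$$
provided that $c_3$ is small. Also,
$$\mathbb EX_S^2\le1+C\,\mathbb E\max_iW_i^2\le C+C\sum_{j\ge1}j^{-3}\,\mathbb E|\xi_1|^6\le C.$$
The Paley–Zygmund inequality now gives $\mathbb P[X_S\ge1/400]\ge18c_2$ for an absolute $c_2\in(0,1/18]$. This defines $c_2$. The value of $\delta$ in the statement then lies in $[1/N,N^{-1/2}]$ for large $N$, so this step applies to it.

*Step 3: Round $k$ is rich with probability at least $6c_2$.* Suppose that $S$ is crowded, with radius $r\ge\sigma_S$. Given $\mathcal F_S$, the vector $\gamma_k-\hat\gamma_S$ is centered Gaussian with covariance $((k-S)/N)^2I$. It has norm at most $r$ with probability at least $1-e^{-1/2}>1/3$. Meanwhile, each ghost moves by at most $\kappa(k-S)/N\le r$. On this event,
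$$\mu_k\big(B(\gamma_k,3r)\big)^\alpha\ge\mu_k\big(B(\gamma_k,3r)\big)^{1/2}\ge36r,$$
so the round is rich.

Suppose instead that no index is crowded and $X_k\ge1/400$. By (8) and (9), there is an absolute $H\ge1$ such that the ghosts outside $B(\gamma_k,H\delta)$ contribute at most $1/800$ to $X_k$. Hence
$$\mu_k\big(B(\gamma_k,H\delta)\big)\ge\frac{2\pi\delta^2}{800}\ge\Big(\frac\delta{12}\Big)^2.$$
Set $C_4=\ln(144H)$, and take $N_0$ so large that $\alpha\ge1/4$. Since $\delta\le N^{-1/2}$, we have $\delta^{2\alpha-1}\ge144H$. Thus $(\delta/12)^{2\alpha}\ge12H\delta$, and the round is again rich.

The two cases together give $\mathbb P[\text{round }k\text{ is rich}]\ge\frac13\mathbb P[X_S\ge1/400]\ge6c_2$.

*Step 4: Conclusion.* The number of rich rounds is at most $N$ and has mean at least $3c_2N$. It is therefore at least $2c_2N$ with probability at least $c_2$. By Markov's inequality, the length exceeds $4\sqrt{\ln N}/c_2$ with probability at most $c_2/2$. So the random scout wins with positive probability. ∎

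### B. The Harvest Routine

Real targets keep moving while the vehicle works on a cluster, so they can move much farther than $\kappa/N$ between two rounds. The vehicle therefore plays the scouting game against simulated ghosts that trail the real targets.

> **Algorithm 2: Harvest routine**, scaled so that the vehicle is at 0 and the $n$ marked points are in $B(0,1)$
> 1. If $n\le n_0$, meet one point by Lemma II.3(a) and stop.
> 2. Place a ghost on each point. For $k=1,\dots,N$, perform steps 3–5.
> 3. Travel straight to the scout's choice $\gamma_k$. Move each ghost toward the current position of its point by $\kappa/N$, or onto it if it is closer than that.
> 4. Skip step 5 unless all ghosts are on their points, the round is rich, and the radii used so far sum to less than $1/6$.
> 5. Take the largest radius $r$ satisfying (7), and let $m$ be the number of marked points in $B(\gamma_k,r)$. If more than half of them have already been met, stop. Otherwise, run Harvest with radius $r$ on $\lceil m/2\rceil$ unmet ones, and return to $\gamma_k$.

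**Theorem IV.1 (Harvest).** *There are absolute constants $C_5,\epsilon_0>0$ such that $1/2-C_5\epsilon^{2/3}$ is positive and attainable at every speed $\epsilon\in(0,\epsilon_0]$.*

*Proof.* Let $N$ be the largest integer with $8\epsilon(\ln N)^{3/2}\le c_2^2c_3$. For small $\epsilon_0\le1/2$, we have $N\ge N_0$, and $\ln N$ is at least an absolute multiple of $\epsilon^{-2/3}$. It therefore suffices to attain the exponent $\alpha$ of Lemma IV.1.

Take $\delta$ and $\kappa$ from that lemma, and put $K=8\sqrt{\ln N}/c_2$. Then
$$\epsilon K\le c_2\kappa.\tag{10}$$
Choose $n_0\ge1$ so that $n(12\delta)^{1/\alpha}\ge2\sqrt n$ for all $n>n_0$. We use induction on $n$. The case $n\le n_0$ follows from Lemma II.3(a). For $n>n_0$, every recursive call has fewer than $n$ points.

*Duration.* Travel between the points $\gamma_k$ takes at most $K/2$. By (7), each radius used is at most $1/12$, so the radii used sum to less than $1/4$. A recursive call with radius $r$ and the return from it take at most $2Kr$. The total duration is thus at most $K$.

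*Lag of the ghosts.* Let $T_k$ be the time of arrival at $\gamma_k$, with $T_0=0$. Let $Q_k$ be the largest distance from a ghost to its point after step 3 of round $k$. Then $Q_0=0$ and
$$Q_k\le\big(Q_{k-1}+\epsilon(T_k-T_{k-1})-\kappa/N\big)^+.$$
Summing over $k$ gives
$$\frac\kappa N\,\#\{k:Q_k>0\}\le\epsilon T_N\le\epsilon K.$$
By (10), the ghosts lag in at most $c_2N$ rounds.

*Yield.* In step 5, we have $m\ge n(12r)^{1/\alpha}\ge2\sqrt n$. If the routine stops there, it has met more than $\sqrt n\ge(n/n_0)^\alpha$ points.

Otherwise, at least $c_2N$ rounds are rich and free of lag. Each offers a radius of at least $\delta=1/(6c_2N)$, so the radii used sum to at least $1/6$. By induction, a call with radius $r$ meets at least
$$\Big(\frac m{2n_0}\Big)^\alpha\ge6r\Big(\frac n{n_0}\Big)^\alpha$$
previously unmet points. Summing over the calls gives $(n/n_0)^\alpha$. ∎

### C. The Escort-and-Harvest Policy

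The vehicle now picks up a group at its release and accompanies it into $\mathcal E$. Put $r_*=(\rho+D)/2$, and let $a>0$ be small and independent of $\lambda$.

> **Algorithm 3: Escort-and-Harvest policy**
> 1. Wait at $(R,0)$ for time $a/4$. Mark the targets released during this time within distance $a/2$. If there are none, go to step 4.
> 2. Apply Lemma II.3(b) repeatedly with $r=a$, keeping only the retained targets marked, until a step ends at a point $p_*$ with $|p_*|\le r_*$.
> 3. In the frame moving with constant velocity $b(p_*)$, run the routine of Definition IV.1 with radius $a$, at speed $1-v$.
> 4. Return to $(R,0)$, wait until a fixed cycle time has elapsed, and repeat.

**Lemma IV.2 (From a group to the stream).** *Suppose that $v+w<1$ and that $\alpha$ is attainable at some speed $\epsilon>w/(1-v)$. For suitable $a$ and all large $\lambda$, Algorithm 3 gives $\mathbb F_{\rm cap}\ge c\lambda^{\alpha-1}$ against every motion obeying (1).*

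*Proof.* Put $K'=1+K/(1-v)$, and choose $a$ so that
$$(K'+1)a\le(D-\rho)/2,\qquad w+LK'a\le\epsilon(1-v).$$
After step 1, the marked targets are within distance $a$ of the vehicle. Their number $n$ is Poisson with mean $c\lambda$.

Their speed is at most $v+w<1$. Hence each repetition in step 2 takes time $a$ and keeps a fixed fraction $\zeta$ of them within distance $a$. They remain outside the perimeter throughout step 2, so there are at most $T_{\max}/a+1$ repetitions. At least $cn$ targets remain marked, and $r_*-a\le|p_*|\le r_*$.

Step 3 lasts at most $Ka/(1-v)$. During it, the marked targets stay in $B(p_*,K'a)\subseteq\mathcal E$. Their speed in the moving frame is at most $w+LK'a\le\epsilon(1-v)$, and the vehicle's true speed is at most 1. So at least $(cn/n_0)^\alpha$ marked targets are captured.

The cycle time can be chosen independently of $\lambda$, and different cycles mark different targets. Since $\mathbb En^\alpha\ge c\lambda^\alpha$ for large $\lambda$, the result follows from (2). ∎

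**Theorem IV.2 (The $w^{2/3}$ law).** *Let $0<w<v<1$ and $w\le\epsilon_0(1-v)/2$. For all large $\lambda$,*
$$c\,\lambda^{-\frac12-C_5\left(\frac{2w}{1-v}\right)^{2/3}}\le\mathbb F^*(\lambda)\le C\,\lambda^{-\frac12-\frac{c_1}6w^{2/3}}.$$

*Proof.* For the lower bound, apply Theorem IV.1 and Lemma IV.2 with $\epsilon=2w/(1-v)$. The upper bound follows from Theorem III.1, since $\beta\le1$. ∎

## V. High Evasion Speed of Targets

We now drop the assumption that $w$ is small. Throughout, $0<w<v<1$.

**Theorem V.1 (Polynomial capture rate).** *If $v+w<1$, there is $\alpha>0$, depending only on $v$ and $w$, such that $\mathbb F^*(\lambda)\ge c\lambda^{\alpha-1}$ for all large $\lambda$.*

*Proof.* Since $w/(1-v)<1$, it suffices by Lemma IV.2 to show that some exponent is attainable at each speed $\epsilon<1$. Put $K=4/(1-\epsilon)$.

Starting from radius $r$, apply Lemma II.3(b) with successively smaller radii until the radius is $r'\le r/(4+4K)$. This takes time at most $2r/(1-\epsilon)=Kr/2$. It retains at least a fraction $2/M$ of the points, for an integer $M\ge2$ that depends only on $\epsilon$.

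We claim that $M^k$ points yield $2^k$ meetings within time $Kr$. The case $k=0$ is Lemma II.3(a). For $k\ge1$, close in as above and choose two disjoint groups of $M^{k-1}$ retained points. By induction, the first group takes time at most $Kr'$. The second is then within distance $(1+2K)r'$ and takes at most $K(1+2K)r'$. These two times sum to at most $Kr/2$, which proves the claim.

Hence $\alpha=\log_M2$ is attainable, with $n_0=M$. ∎

**Theorem V.2 (Bounded capture rate).** *If $v+w\ge1$, then $c/\lambda\le\mathbb F^*(\lambda)\le C/\lambda$ for all large $\lambda$.*

*Proof.* By choosing a constant radial speed, a target can vary its travel time from radius $R$ to radius $D$ over an interval of length
$$\Delta=\frac{R-D}{v-w}-\frac{R-D}{v+w}.$$
Let every target move radially, enter $\mathcal E$ at a multiple of $\Delta$, and continue at speed $v+w$. Call the targets that enter together a *wave*.

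Almost surely, all targets lie on different rays. If two targets of one wave were captured at times $t_1\le t_2$, the capture points would be more than $(v+w)(t_2-t_1)\ge t_2-t_1$ apart, which is impossible. So each wave loses at most one target, and $\mathbb F^*\le1/(\lambda\Delta)$.

For the lower bound, the vehicle waits at $(\rho,0)$ for a target released at a polar angle of absolute value at most $(1-w)(R-\rho)/(2\rho)$. The target's angular speed is at most $w/\rho$. Moving along the perimeter, the vehicle can therefore close the angular gap at rate $(1-w)/\rho$ and then keep it zero. The gap closes within time $(R-\rho)/2$, before the target arrives, so the target is captured at the perimeter. Repeating this gives a capture rate bounded below for $\lambda\ge1$. ∎

## VI. Evaders Confined to a Square

Consider $n$ evaders of speed at most $w$ that must remain in $[0,1]^2$. There is no drift and there are no arrivals. The vehicle starts at the origin. For $w=0$, it can meet all of them in time $O(\sqrt n)$ [1].

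**Theorem VI.1 (Clearing time).** *The following hold for all large $n$, with $c$ and $C$ depending only on $w$.*

*(a) If $0<w\le\epsilon_0$, a deterministic causal policy meets all evaders within time $Cn^{1/2+C_5w^{2/3}}$, for all initial positions and motions.*

*(b) If $0<w<1$, there are initial positions and an evader policy such that no vehicle path meets half of the evaders by time $cn^{1/2+c_1w^{2/3}/6}$.*

*Proof.* (a) Let $\alpha=1/2-C_5w^{2/3}$. Repeatedly run Harvest with radius $\sqrt2$ on the unmet evaders, returning to the origin after each run. If $m$ evaders remain, halving their number takes time at most $Cm^{1-\alpha}$. Summing over the halvings proves (a). Projecting the path onto the square, if desired, preserves the speed bound and all meetings.

(b) Let the evaders move on the torus $(\mathbb R/2\mathbb Z)^2$. Their true positions are given by the 1-Lipschitz folding map $(x_1,x_2)\mapsto(|x_1|,|x_2|)$, applied to representatives in $[-1,1)^2$. A meeting occurs only at one of the four *images* $Ap(t)$, where $A=\operatorname{diag}(\pm1,\pm1)$.

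Put $\beta=c_1w^{2/3}$, $\tau_0=10^{-5}$ and $\delta=n^{-1/(2+\beta)}\le\tau_0$. The Sidestep arguments in Lemmas III.1 and III.2 apply unchanged with $b=0$, any $0<w<1$, and any 3-Lipschitz path. Let $U^A$ and $G_A$ be the field and the function that they give for $A\bar p$.

Let $z_A\in[-1,1)^2$ represent $x-A\bar p(t)$. Choose a $C^1$ cutoff $\tilde\omega$ with values in $[0,1]$ that equals 1 on $B(0,1/2)$, vanishes outside $B(0,3/4)$, and has $|\nabla\tilde\omega|\le5$. Define
$$f_t(x)=\frac14\sum_A\tilde\omega(z_A)\,U^A_t(z_A).$$
Then $|f|\le w$ and
$$\operatorname{div}f\ge-5w+\frac14\sum_A\tilde\omega(z_A)\operatorname{div}U^A(z_A).\tag{11}$$
By (5), $\operatorname{div}f\ge w$ wherever some $|z_A|\le20\tau_0$.

Start the evaders at independent uniform points, and divide time into epochs of length $\tau_0$. An evader is *near* in an epoch if some $|z_A|\le16\tau_0$ at its start. A near evader follows $f$ throughout the epoch. Every other evader moves with a fresh constant velocity drawn uniformly from $B(0,w)$.

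Fix a rounded path. The evaders are then independent and identically distributed. Let $M_k$ be the essential supremum of one evader's density at the start of epoch $k$. A near evader keeps some $|z_A|\le20\tau_0$ throughout the epoch. By (3),
$$M_{k+1}\le e^{-w\tau_0}M_k+\frac1{\pi w^2\tau_0^2},$$
so $\sup_kM_k\le C$.

Call an evader *exposed* at time $t$ if some $|z_A|\le8\delta$. It must be near in the current epoch and, if $t\ge\tau_0$, in the previous one. By (3), (11) and Lemma III.2(a), the density on $\{|z_A|\le8\delta\}$ is at most $C$ for $t<\tau_0$, and at most $Ce^{-G_A(t)/4}$ afterwards.

For $T\ge1$, let $Z_{\bar p}$ count the evaders that are exposed for a total time of at least $\delta$ during $[0,T+1]$. This variable is binomial. By Lemma III.2(b), its mean is at most
$$Cn\delta+Cn\delta^{1+\beta}T=Cn\delta+CT/\delta.$$
An evader met at time $t\le T$ is exposed throughout $[t,t+\delta]$. So no vehicle path meets more than $\max_{\bar p}Z_{\bar p}$ evaders by time $T$.

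Take $T=cn\delta$ with $c$ small. For large $n$, Lemma II.1 and Markov's inequality give
$$\mathbb P\big[\max_{\bar p}Z_{\bar p}\ge n/2\big]\le e^{-n/4}.$$
Fix initial positions and random velocities outside this event. Since $n\delta=n^{1/2+\beta/(4+2\beta)}\ge n^{1/2+\beta/6}$, part (b) follows. ∎

## VII. Conclusions and Future Work

The square-root law of planar routing fails for point targets that can react to the vehicle, however slowly they maneuver. For boundary guarding with a positive release gap, and for clearing a square, a small evasion speed $w$ shifts the exponent by an amount of order $w^{2/3}$. In boundary guarding, the capture rate grows polynomially with the arrival rate exactly when $v+w<1$.

It remains open whether a limiting exponent exists for each $v$ and $w$, and whether its shift divided by $w^{2/3}$ converges as $w\to0$. Our constants are far apart, and the scouting strategy comes from backward induction, so an efficiently computable policy with good constants would be valuable. Targets with reaction delays and fleets that grow with $\lambda$ are natural next cases.
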